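# An Elementary Proof of Convergence of the Lai–Wang Iteration for Regularized $\ell_q$ Minimization with $0<q\le 1$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lai and Wang proposed a reweighted least squares iteration for a regularized, unconstrained $\ell_q$ minimization. We give a short and self-contained proof of their convergence theorem: for fixed $0<q\le1$ and fixed parameters $\epsilon,\lambda>0$, the whole sequence of iterates converges to a critical point, for every real matrix, right-hand side and starting vector. The Łojasiewicz inequality is not used. Instead, an estimate from linear algebra for the complex solutions of the gradient equations, together with a maximum principle which we prove, shows that the iterates have an isolated cluster point.

**Key Words and Phrases:** $\ell_q$ Minimization, Iteratively Reweighted Least Squares, Critical Points, Maximum Principle

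**Mathematics Subject Classification:** 90C26, 65K10, 32C25

**Short Title:** Convergence of the Lai–Wang Iteration

## 1 Introduction

Let $A$ be a real matrix of size $m\times N$ and let $\mathbf b\in\mathbf R^m$. In order to compute sparse solutions of $A\mathbf x=\mathbf b$, Lai and Wang [7] considered the minimization

$$\min_{\mathbf x\in\mathbf R^N} L(\mathbf x),\qquad L(\mathbf x)=\sum_{j=1}^N(\epsilon+x_j^2)^{q/2}+\frac1{2\lambda}\|A\mathbf x-\mathbf b\|^2, \tag{1}$$

where $0<q\le1$, $\epsilon>0$, $\lambda>0$, and $\|\cdot\|$ is the Euclidean norm. Their algorithm solves one weighted least squares problem at each step. Their main theorem [7, Theorem 2.1] states that the iterates converge to a critical point of (1) from any starting vector. This theorem is the subject of the present paper.

Let us first review how such a statement can be proved. It has an easy part, namely that the iterates are bounded and that their cluster points are critical. This is the part established by the argument in [7], which works with one convergent subsequence and does not compare the limits of different subsequences. See [8, Theorem 3.1] for the criticality of cluster points with more general data terms. The harder part is that there is only one cluster point. For $q=1$ this follows from strict convexity. For $q<1$ one has to exclude a slow drift along a continuum of critical points.

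The simplest complete argument known to us uses the Łojasiewicz gradient inequality for the analytic function $L$. One verifies a sufficient decrease estimate and a bound of the gradient by the step, and the inequality then shows that the sequence has finite length (cf. [1], [2]). See [10] and [16] for this approach to reweighted algorithms. The verifications are short, but the difficulty lies in the inequality itself. Its standard proofs rest on semianalytic or subanalytic geometry (cf. [13]) or on resolution of singularities (cf. [4]).

An older approach is to show that the cluster points cannot form a continuum (cf. [11] and [9, Lemma 4.10]). Woodworth and Chartrand [15] follow this plan for a shrinkage algorithm with a different penalty. Chaudhury [3] uses it for a related reweighted least squares iteration, assuming in the nonconvex case that the iterates stay in a ball containing only one critical point.

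We shall carry out the older approach for (1) with no assumption on $A$, $\mathbf b$ or the critical points. The observation which we believe to be new is that $\epsilon+x_j^2$ stays away from zero even for *complex* solutions of the gradient equations, on all branches of the fractional power. Its logarithm therefore lies in a half-plane, and a maximum principle then rules out a continuum of solutions. We prove the required maximum principle as well. Beyond calculus and linear algebra, the convergence proof uses only three facts:

- the inverse function theorem;
- local existence of solutions of a holomorphic ordinary differential equation;
- the harmonicity of $\log|f|$ for a zero-free holomorphic function $f$ of one variable.

Unlike the Łojasiewicz approach, our argument gives no estimate of the rate of convergence.

The convergence theorem is proved in §2. In §3, which is not needed for that proof, we show that (1) has finitely many critical points and give an error bound for sparse critical points under a rank condition on $A$.

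## 2 Analysis of the Iteration with $0<q\le1$

Put $w(t)=q\lambda(\epsilon+t^2)^{q/2-1}$ for real $t$, and $W(\mathbf x)=\operatorname{diag}(w(x_1),\dots,w(x_N))$. The critical points of (1) are the solutions of

$$W(\mathbf x)\mathbf x+A^T(A\mathbf x-\mathbf b)=0. \tag{2}$$

Given any $\mathbf x^{(1)}\in\mathbf R^N$, the iteration of [7] is

$$\left(A^TA+W(\mathbf x^{(k)})\right)\mathbf x^{(k+1)}=A^T\mathbf b,\qquad k=1,2,\dots. \tag{3}$$

The matrix on the left is positive definite, so (3) determines $\mathbf x^{(k+1)}$. Our first lemma is the easy part of the theorem. Its proof is the usual majorization argument (cf. [3], [7], [8]).

**Lemma 2.1** *The sequence $\mathbf x^{(k)}$ is bounded, $\mathbf x^{(k+1)}-\mathbf x^{(k)}\to0$, and every cluster point satisfies (2).*

**Proof.** Write $\mathbf x=\mathbf x^{(k)}$ and $\mathbf y=\mathbf x^{(k+1)}$. By (3), $\mathbf y$ minimizes the quadratic $Q(\mathbf v)=\|A\mathbf v-\mathbf b\|^2+\sum_jw(x_j)v_j^2$. Using the concavity of $s\mapsto(\epsilon+s)^{q/2}$ and then expanding $Q$ about $\mathbf y$, we get

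$$2\lambda\big(L(\mathbf x)-L(\mathbf y)\big)\ge Q(\mathbf x)-Q(\mathbf y)=\|A(\mathbf x-\mathbf y)\|^2+\sum_{j=1}^Nw(x_j)(x_j-y_j)^2. \tag{4}$$

Hence $|x_j^{(k)}|^q\le L(\mathbf x^{(k)})\le L(\mathbf x^{(1)})$. So the iterates are bounded, and the weights $w(x_j^{(k)})$ have a positive lower bound. Summing (4) over $k$ gives $\sum_k\|\mathbf x^{(k+1)}-\mathbf x^{(k)}\|^2<\infty$. Passing to the limit in (3) along a convergent subsequence now gives (2). ■

Next we let the variables in (2) be complex. To avoid choosing a branch of the power, we treat the logarithms of $\epsilon+x_j^2$ as additional unknowns. Let $X$ be the set of all $(\mathbf x,\mathbf u)\in\mathbf C^N\times\mathbf C^N$ such that

$$e^{u_j}=\epsilon+x_j^2,\qquad q\lambda\,x_je^{(q/2-1)u_j}+\big(A^T(A\mathbf x-\mathbf b)\big)_j=0,\qquad 1\le j\le N. \tag{5}$$

Thus $X$ is the common zero set of $2N$ entire functions. The continuous one-to-one map

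$$\iota(\mathbf x)=\big(\mathbf x,\log(\epsilon+x_1^2),\dots,\log(\epsilon+x_N^2)\big),\qquad \mathbf x\in\mathbf R^N,$$

sends the critical points of (1) into $X$. The following estimate is the key step.

**Lemma 2.2** *The real parts of $u_1,\dots,u_N$ are bounded below on $X$.*

**Proof.** For complex $t$ with $t^2\ne-\epsilon$, let $g(t)=q\lambda|t|\,|\epsilon+t^2|^{q/2-1}$. Since $q$ is real, taking absolute values in (5) gives

$$\big|\big(A^T(A\mathbf x-\mathbf b)\big)_j\big|=g(x_j)\qquad\text{on }X. \tag{6}$$

The function $g$ is bounded on $|t|^2\ge2\epsilon$, because there $g(t)\le2q\lambda|t|^{q-1}$ and $q\le1$.

For $S\subset\{1,\dots,N\}$, define a linear map $T_S$ on $\mathbf C^N$ by

$$(T_S\mathbf v)_j=(A^TA\mathbf v)_j\ \text{ for } j\in S,\qquad (T_S\mathbf v)_j=v_j\ \text{ for } j\notin S.$$

If $T_S\mathbf v=0$, then every term of $\|A\mathbf v\|^2=\sum_j\overline{v_j}\,(A^TA\mathbf v)_j$ vanishes. Thus $\ker T_S\subset\ker A$, and we may fix a matrix $B_S$ with $A=B_ST_S$.

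Given $(\mathbf x,\mathbf u)\in X$, take $S=\{j:|x_j|^2\ge2\epsilon\}$. The entries of $T_S\mathbf x$ are bounded by a constant independent of the point: this follows from (6) for $j\in S$, and from the choice of $S$ for $j\notin S$. As there are only finitely many matrices $B_S$, the vector $A\mathbf x=B_ST_S\mathbf x$ is bounded on $X$.

By (6) again, $g(x_j)$ is bounded on $X$ for *every* $j$. But $g(t)\to\infty$ as $\epsilon+t^2\to0$. Hence $e^{\operatorname{Re}u_j}=|\epsilon+x_j^2|$ is bounded away from zero on $X$. ■

The next lemma is a form of the classical maximum principle on analytic sets (cf. [6]). It is close to the fact that compact analytic subsets of $\mathbf C^n$ are finite, for which see also [12]. We prove it directly, so that no theory of analytic sets is needed. The device of choosing as many independent gradients as possible is familiar from Whitney [14].

**Lemma 2.3** *Let $Y\subset\mathbf C^n$ be the common zero set of a family of entire functions. Suppose that an entire function $H$ has no zero on $Y$, and that $\{\mathbf z\in Y:|H(\mathbf z)|\le R\}$ is bounded for every $R$. Then every nonempty set $P\subset Y$ has a point which is isolated in $P$.*

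**Proof.** Suppose that $P$ has no isolated point. Let $I$ be the set of entire functions vanishing on $P$, and let $Z$ be their common zero set. Then $Z$ is closed and $P\subset Z\subset Y$.

We first construct holomorphic curves in $Z$. Choose $f_1,\dots,f_r\in I$ whose gradients are linearly independent at some point $\mathbf a\in P$, with $r\ge0$ as large as possible. We have $r<n$, since otherwise $\mathbf a$ would be isolated in $P$ by the inverse function theorem. After renumbering the coordinates, the Jacobian

$$J=\det\frac{\partial(f_1,\dots,f_r)}{\partial(z_1,\dots,z_r)}$$

is nonzero at $\mathbf a$. (If $r=0$, set $J=1$.) For an entire function $f$, expansion along the last row gives

$$Df:=\det\frac{\partial(f_1,\dots,f_r,f)}{\partial(z_1,\dots,z_{r+1})}=\sum_{i=1}^nV_i\frac{\partial f}{\partial z_i},$$

where $V=(V_1,\dots,V_n)$ is an entire vector field, independent of $f$, with $V_{r+1}=J$. If $f\in I$, then $Df$ vanishes on $P$ by the maximality of $r$. That is, $D$ maps $I$ into $I$.

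For $\mathbf c\in Z$, let $\gamma$ be the holomorphic solution of

$$\gamma'(t)=V(\gamma(t)),\qquad\gamma(0)=\mathbf c, \tag{7}$$

on a small disk about $0\in\mathbf C$. For $f\in I$ and $\ell\ge0$, the $\ell$-th derivative of $f\circ\gamma$ at $0$ is $(D^\ell f)(\mathbf c)=0$. Hence $f\circ\gamma\equiv0$, so $\gamma$ stays in $Z$.

We now choose $\mathbf c$. Scale $H$ so that $|H(\mathbf a)|=1$. For a positive integer $p$, let $\mathbf c$ maximize

$$\Phi(\mathbf z)=|J(\mathbf z)|\,|H(\mathbf z)|^{-p}\,e^{\|\mathbf z\|^2}$$

on the compact set $K=\{\mathbf z\in Z:|H(\mathbf z)|\le2\}$. The value $\Phi(\mathbf a)$ is positive and independent of $p$. On the part of $K$ where $|H|=2$, the function $\Phi$ tends to zero uniformly as $p\to\infty$. Fixing $p$ large, we therefore have $|H(\mathbf c)|<2$ and $J(\mathbf c)\ne0$.

The curve (7) then lies in $K$ for small $t$, so

$$\log\Phi(\gamma(t))=\log|J(\gamma(t))|-p\log|H(\gamma(t))|+\|\gamma(t)\|^2$$

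has a local maximum at $t=0$. The first two terms are harmonic near $0$. Hence the Laplacian at $0$ equals $4\|\gamma'(0)\|^2\ge4|J(\mathbf c)|^2>0$, which is impossible at a local maximum. ■

The three lemmas give the convergence theorem.

**Theorem 2.1** *Fix $0<q\le1$, $\epsilon>0$ and $\lambda>0$. For every real $m\times N$ matrix $A$, every $\mathbf b\in\mathbf R^m$ and every $\mathbf x^{(1)}\in\mathbf R^N$, the whole sequence $\mathbf x^{(k)}$ defined by (3) converges to a critical point $\mathbf x^*$ of (1).*

**Proof.** By Lemma 2.2 there is a real $M$ such that $\operatorname{Re}u_j+M\ge1$ on $X$ for all $j$. Let

$$H(\mathbf x,\mathbf u)=\prod_{j=1}^N(u_j+M).$$

On $X$ each factor has modulus at least $1$. So $H$ has no zero on $X$, and a bound on $|H|$ bounds each $u_j$ and hence each $x_j^2=e^{u_j}-\epsilon$. Thus Lemma 2.3 applies to $Y=X$.

Let $\Omega$ be the set of cluster points of $\mathbf x^{(k)}$. By Lemma 2.1, $\iota(\Omega)$ is a nonempty subset of $X$, and so it has an isolated point. Consequently $\Omega$ has an isolated point $\mathbf x^*$, which is critical.

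For every sufficiently small $\rho>0$, the compact shell $\rho\le\|\mathbf x-\mathbf x^*\|\le2\rho$ does not meet $\Omega$. For all large $k$, therefore, $\mathbf x^{(k+1)}$ is outside this shell and $\|\mathbf x^{(k+1)}-\mathbf x^{(k)}\|<\rho$. For such $k$, the inequality $\|\mathbf x^{(k)}-\mathbf x^*\|<\rho$ implies $\|\mathbf x^{(k+1)}-\mathbf x^*\|<\rho$. Since $\mathbf x^*$ is a cluster point, this inequality holds for arbitrarily large $k$, and hence for all large $k$. Thus $\mathbf x^{(k)}\to\mathbf x^*$. ■

## 3 Some Additional Properties of the Critical Points

We keep $0<q\le1$ and $\epsilon,\lambda>0$. The first proposition uses one standard result which was not needed above: the common zero set of finitely many entire functions on $\mathbf C^n$ is locally connected (cf. [5, Chapter 9]).

**Proposition 3.1 (Finiteness)** *For every real $A$ and $\mathbf b$, problem (1) has only finitely many critical points.*

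**Proof.** As shown in the proof of Theorem 2.1, Lemma 2.3 applies to $X$. So each connected component of $X$ has an isolated point, and is therefore a single point. By local connectedness the components are open in $X$. Hence $X$ is discrete, and so is the closed set of critical points.

That set is also bounded. Indeed, the inner product of (2) with $\mathbf x$ gives

$$\sum_{j=1}^Nw(x_j)x_j^2=(A\mathbf x)^T(\mathbf b-A\mathbf x)\le\frac14\|\mathbf b\|^2,$$

and $w(t)t^2\to\infty$ as $|t|\to\infty$. A compact discrete set is finite. ■

Lai and Wang also study the convergence of sparse critical points to a sparse solution of $A\mathbf x=\mathbf b$ as the parameters tend to zero. An explicit bound can be read off from (2). We write $\|\mathbf x\|_0$ for the number of nonzero entries of $\mathbf x$.

**Proposition 3.2 (Sparse Critical Points)** *Suppose that $m\le N$ and that any $m$ columns of $A$ are linearly independent. Let $A\mathbf y=\mathbf b$ with $\|\mathbf y\|_0\le m/2$. Then every critical point $\mathbf x$ of (1) with $\|\mathbf x\|_0\le m/2$ satisfies*

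$$\|\mathbf x-\mathbf y\|\le C\lambda\epsilon^{(q-1)/2},$$

*where $C$ depends only on $A$.*

**Proof.** The vector $\mathbf v=\mathbf x-\mathbf y$ has at most $m$ nonzero entries, so $\|A\mathbf v\|^2\ge\sigma\|\mathbf v\|^2$ for some $\sigma>0$ depending only on $A$. Since $|w(t)t|\le\lambda\epsilon^{(q-1)/2}$ for all real $t$, equation (2) gives

$$\sigma\|\mathbf v\|^2\le\mathbf v^TA^T(A\mathbf x-\mathbf b)=-\sum_{j=1}^Nv_jw(x_j)x_j\le\sqrt m\,\lambda\epsilon^{(q-1)/2}\|\mathbf v\|.$$

We may take $C=\sqrt m/\sigma$. ■

In particular, such critical points for parameters $\epsilon_k,\lambda_k$ converge to $\mathbf y$ whenever $\lambda_k\epsilon_k^{(q-1)/2}\to0$. Under this condition we obtain the conclusion of [7, Theorem 2.6]. The statement there displays no relation between $\lambda_k$ and $\epsilon_k$. Its proof, however, relies on [7, Theorem 2.2], which is proved for $\lambda$ at most a constant multiple of $\epsilon^{1-q/2}$, and that restriction implies ours as $\epsilon_k\to0$.
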